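# Matching the Line Graph Test - Exponential Trade-offs between Order and Depth in Hypergraph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural benchmark for a hypergraph neural network is to separate any two hypergraphs whose line graphs the Weisfeiler-Leman test separates. Srinivasan, Zheng and Karypis state this guarantee for a network that passes messages along incidences. We show that, without identifiers, it fails on six vertices, and we determine the cost of restoring it. Consider networks without identifiers that operate on $k$-tuples of vertices and hyperedges, where $3\le k\le cn/\log n$ for a small constant $c$. We construct hypergraphs on at most $n$ vertices that force $2^{\Omega(n/k)}$ layers, at any width. In the same range, $2^{O((n/k)\log\log n)}$ layers always suffice. The factor $\log\log n$ disappears if $k\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, or if hyperedges have at most $n/k$ vertices. Consequently, depth polynomial in $n$ meets the benchmark exactly when $k=\Omega(n/\log n)$.

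## 1 Introduction

Relational data often come as a family of sets, such as the substances in each drug or the tags on each question. A small ground set can carry a very large family, and much of its structure lies in which sets overlap. The line graph records this pattern. Message passing graph networks are as expressive as the 1-Weisfeiler-Leman (1-WL) test [2, 3], so it is reasonable to ask that a hypergraph network do at least as well as 1-WL on the line graph.

Srinivasan, Zheng and Karypis [1] propose a network that updates vertices and hyperedges together, and their expressivity theorem states that it meets this benchmark. For ordinary graphs the benchmark is easy, because 1-WL equivalent graphs have 1-WL equivalent line graphs [4]. For hypergraphs, the literature offers hierarchies of architectures indexed by arity or by width [5, 6]. We ask how far up such a hierarchy, and how deep, a network must go to deliver the guarantee of [1].

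The closest results concern the number of rounds of higher dimensional WL. Berkholz and Nordström [7] obtained lower bounds from Razborov's XOR substitution [8]. Grohe, Lichter and Neuen [9] improved them to $n^{\Omega(r)}$ rounds for $d$-dimensional WL on $r$-ary structures, when $d\ge r$ and $n=\Omega(d^8r^6)$. These conditions keep the bound below $2^{O(n^{1/14}\log n)}$. Bounds for graphs appear in [10, 11]. In the other direction, [9] builds on the algebraic method of [12] to show that raising the dimension by half roughly takes the square root of the general bound on the number of rounds. In these settings a variable holds one of the $n$ elements. In ours it may hold an entire hyperedge, which for fixed $k$ can contain a constant fraction of the vertices.

In this work, we obtain a fully exponential lower bound for every fixed order, and a new speed-up theorem that nearly matches it.

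*The contributions are as follows.* (1) A counterexample to the line graph clause of the theorem in [1]. (2) Pairs of featureless hypergraphs that 1-WL separates on the line graph, but that need depth $2^{\Omega(n/k)}$ at order $k$, for $3\le k\le cn/\log n$. (3) An upper bound whose exponent is within a factor $O(\log\log n)$ of this, and within a constant factor for $k\ge n^{\varepsilon}$. The least order that permits polynomial depth is therefore $\Theta(n/\log n)$.

## 2 Preliminaries

We write $\log$ for the base 2 logarithm and $[\nu]=\{1,\dots,\nu\}$. Sets are identified with their indicator vectors, and $|x|$ is the Hamming weight of $x$.

**(Hypergraph)** A hypergraph $H=(V,E)$ has a finite vertex set $V$ and a set $E$ of nonempty subsets whose union is $V$. There are no features or identifiers. The line graph $L_H$ is the simple graph on $E$ that joins distinct intersecting hyperedges. The incidence structure has universe $V\sqcup E$, a predicate marking $E$, and the relation $v\in e$.

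**(1-WL Algorithm)** Starting from a single color, each round recolors a node by its color and the multiset of its neighbors' colors. Two graphs are *separated* if their color histograms differ in some round. Two graphs are separated if and only if their complements are. Graphs that are not separated admit equally many homomorphisms from every tree [13].

**(Equitable Partition)** A partition of the nodes of a graph is equitable if, for all classes $Q,Q'$, the nodes of $Q$ all have the same number of neighbors in $Q'$.

**(Counting Logic)** $C^k$ is first-order logic with $k$ variables and quantifiers "there are at least $i$". We write $H\equiv_{k,q}H'$ if the incidence structures satisfy the same $C^k$ sentences of quantifier rank at most $q$. The *rank-$t$ type* of a tuple is the set of $C^k$ formulas of rank at most $t$ that it satisfies.

**(Bijective Game)** There are $k$ pairs of pebbles, initially off the board. In each round Spoiler picks up a pair, Duplicator names a bijection between the universes, and Spoiler places the pair on an element and its image. Duplicator loses if the pebbles do not define a partial isomorphism. She can survive $q$ rounds if and only if $H\equiv_{k,q}H'$ [14, 15].

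### 2.1 Problem Setup

A network *matches the line graph test on $n$ vertices* if it gives different outputs to any two hypergraphs with at most $n$ vertices whose line graphs 1-WL separates. The task is to find the least depth at which this is possible.

## 3 Learning Framework and Theory

An *order-$k$ network* keeps a state for each tuple $\bar u\in(V\sqcup E)^k$. The initial state records which entries are hyperedges, which are equal and which are incident. A layer computes

$$h^{t+1}_{\bar u}=\phi_t\Big(h^t_{\bar u},\ \big(\{\!\{h^t_{\bar u[i\to w]}:w\in V\sqcup E\}\!\}\big)_{i\in[k]}\Big),$$

where $\bar u[i\to w]$ replaces entry $i$ by $w$. The output is a function of the multiset of final states. These functions are arbitrary, so width is unrestricted. Let $D_k(n)$ be the least depth at which some order-$k$ network matches the line graph test on $n$ vertices.

The network of [1] has order 2, since each of its layers nests two aggregations along incidences. Networks that also aggregate over the line graph or the clique expansion, with or without intersection sizes as weights, have order 3. Both simulations change the depth by a constant factor.

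### 3.1 Theory

We state the results here and prove them in the Appendix. The first property is the standard link between networks and logic [14, 16].

**Property 3.1 (Depth and Rank).** *If $H\equiv_{k,t+k}H'$, every order-$k$ network of depth $t$ gives $H$ and $H'$ the same output. The order-$k$ network of depth $t$ with injective functions separates every pair with $H\not\equiv_{k,t}H'$.*

**Property 3.2 (Order Two Fails).** *There are two hypergraphs on six vertices whose line graphs 1-WL separates, but which no order-2 network separates. In particular, the network of [1] with its default constant features does not separate them.*

**Theorem 3.1 (Lower Bound).** *There is an absolute constant $0<c<1$ such that, whenever $n\ge2$ and $3\le k\le cn/\log n$, there are hypergraphs $H_0,H_1$ with at most $n$ vertices and hyperedges of size at most $n/k$ for which:*

1. *1-WL separates $L_{H_0}$ and $L_{H_1}$;*
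2. *no order-$k$ network of depth at most $2^{cn/k}$ separates $H_0$ and $H_1$.*

**Theorem 3.2 (Upper Bound).** *Let $3\le k\le n$, let $H$ have at most $n$ vertices, and suppose 1-WL separates $L_H$ and $L_{H'}$. Then $H\not\equiv_{k,q}H'$ for some $q\le k^2R^{4n/k}$, where one may take*

- *(a) $R=k$ in all cases;*
- *(b) $R=4$ if the hyperedges of $H$ have size at most $n/k$;*
- *(c) $R=\exp(18)\,(1+2\log n/\log k)$ if $k\ge4\log^4n$.*

**Corollary 3.1.** *For $3\le k\le cn/\log n$ and $\kappa=\min\{k,\ 2\log n/\log k\}$,*

$$2^{cn/k}<D_k(n)\le\kappa^{O(n/k)}.$$

*For any sequence $k=k(n)\ge3$, we have $D_k(n)=n^{O(1)}$ if and only if $k=\Omega(n/\log n)$.*

We next describe the two arguments.

### 3.2 Hard Pairs of Hypergraphs

The construction uses parity gadgets [14], layered expanders [9] and XOR substitution [7, 8]. We substitute parities of size $\Theta(n/k)$ and turn satisfying assignments into hyperedges. Set

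$$\nu=\lfloor n/2\rfloor-1,\quad K=200k,\quad \mu=\nu/K,\quad M=nK,\quad W=2^{10}M^2,\quad h=\lceil\log M\rceil,$$

$$\Lambda=\lfloor \exp(\mu/100)/W\rfloor-1,\qquad N=(\Lambda+1)W,\qquad q=\lfloor\Lambda/h\rfloor-1 .$$

For small $c$, the hypothesis of Theorem 3.1 makes $n$ large and gives $\mu\ge n/(600k)\ge\log n/(600c)$, while $Wh\le n^6$. By taking $c$ small we may thus assume that $\mu$ exceeds any given constant and that

$$q\ge2^{cn/k}+k.\tag{3.1}$$

**Lemma 3.1.** *There is a matrix $P\in\mathbb F_2^{W\times W}$ with at most eight ones per column such that $|Px|\ge2|x|$ whenever $|x|\le M$.*

A *node* is a pair $w=(s,i)$ with *level* $0\le s\le\Lambda$ and $i\in[W]$. There are $N$ nodes.

**Lemma 3.2.** *There are sets $S_w\subseteq[\nu]$, one per node, such that, writing $Sy=\sum_wy_wS_w$ over $\mathbb F_2$:*

1. *$|S_w|\le2\mu$;*
2. *$Sy\ne0$ if $1\le|y|\le K$;*
3. *$|Sy|>\nu/10$ if $K<|y|\le2K$;*
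4. *no $S_w$ is contained in a union of at most nine of the others.*

Add a new element $0$ to each $S_w$ of odd size. From now on $S_w$ and $Sy$ refer to these even sets, and Lemma 3.2 describes their restrictions to $[\nu]$.

The *inputs* of a node $(s,i)$ with $s\ge1$ are the nodes $(s-1,i')$ with $P_{i'i}=1$. Nodes of level 0 have none. Let $g_w\in\mathbb F_2^N$ indicate $w$ together with its inputs, and put $\beta_w=0$. Add one more index $*$, where $g_*$ indicates the single node $\tau=(\Lambda,1)$ and $\beta_*=1$.

The *scope* $U_\alpha$ of an index $\alpha$ is the union of the sets $S_w$ with $w\in g_\alpha$. Every column of $P$ is nonzero, so the vectors $g_\alpha$ are distinct. By Lemma 3.2(4), so are the scopes. Let $X$ be their union.

For $b\in\{0,1\}$, the hypergraph $H_b$ has vertex set $X\times\mathbb F_2$ and hyperedges

$$\{(v,a_v):v\in U_\alpha\}\qquad\text{for all }\alpha\text{ and all }a\in\mathbb F_2^{U_\alpha}\text{ with }\langle Sg_\alpha,a\rangle=b\beta_\alpha .$$

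Each $Sg_\alpha$ is nonzero and has even weight. Hence each equation has solutions, and they are closed under complementation, so no vertex is isolated. There are at most $n$ vertices, and hyperedges have size at most $18\mu+1\le n/k$.

**Lemma 3.3.** *1-WL separates $L_{H_0}$ and $L_{H_1}$.*

**Lemma 3.4.** *$H_0\equiv_{k,q}H_1$.*

### 3.3 Shortening Long Refinements

The upper bound attaches a polynomial in $|V|$ variables to each of many steps at which the hyperedge colors change. Products of these polynomials turn out to be linearly independent, so the number of available monomials limits the number of steps.

Fix $H$, a tuple $\bar a$ of $\ell\ge0$ hyperedges called *anchors*, and $j\ge1$ with $\ell+2j+1\le k$. Let $\mathcal P_t$ partition $E$ by the rank-$t$ type of $(\bar a,e)$. The *atoms* are the nonempty cells of the Venn diagram of the anchors in $V$. Define $\delta(e)\subseteq V$ on each atom $C$ by

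$$\delta(e)\cap C=\begin{cases}e\cap C&\text{if }|e\cap C|\le|C|/2,\\ C\setminus e&\text{otherwise.}\end{cases}$$

For $A\subseteq V$, write $z^A=\prod_{v\in A}z_v$.

**Lemma 3.5.** *If $t\ge1$, $\mathcal P_t$ is equitable for $L_H$, and $H\equiv_{k,t+\ell+2}H'$, then 1-WL does not separate $L_H$ and $L_{H'}$.*

**Lemma 3.6 (Independent Products).** *Suppose that none of $\mathcal P_1,\dots,\mathcal P_{2jT}$ is equitable for $L_H$. Then there are classes $E_1,\dots,E_T$ of $\mathcal P_1$, not necessarily distinct, and real polynomials $p_i\in\operatorname{span}\{z^{\delta(e)}:e\in E_i\}$, such that the products $\prod_{i\in I}p_i$ over the $j$-element sets $I\subseteq[T]$ are linearly independent.*

Parts (a) and (b) of Theorem 3.2 need no anchors. For part (c), we choose anchors that make every $\delta(e)$ small.

## 4 Results

Table 1 collects the bounds.

**Table 1:** Depth needed to match the line graph test. In the four middle rows, $3\le k\le cn/\log n$.

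| Setting | Lower bound | Upper bound |
|---|---|---|
| $k=2$, $n\ge6$ | no depth suffices | none |
| Fixed $k$ | $2^{\Omega(n/k)}$ | $2^{O((n/k)\log k)}$ |
| Any $k$ | $2^{\Omega(n/k)}$ | $2^{O((n/k)\log\log n)}$ |
| $k\ge n^\varepsilon$ | $2^{\Omega(n/k)}$ | $2^{O_\varepsilon(n/k)}$ |
| Hyperedges of size at most $n/k$ | $2^{\Omega(n/k)}$ | $2^{O(n/k)}$ |
| $k=\Omega(n/\log n)$ | | $n^{O(1)}$ |

## 5 Discussion

The network of [1] hears a neighboring hyperedge once for each shared vertex, whereas the line graph records it once. This is the source of Property 3.2. Adding true line graph messages repairs the guarantee, but the result has order 3, so Theorem 3.1 forces depth $2^{\Omega(n)}$. Every fixed higher order still needs exponential depth. The clause of the theorem in [1] about star expansions is not affected.

The bounds are in terms of the number of vertices. The hard pairs have $2^{\Theta(n/k)}$ hyperedges, and a large number is unavoidable: with $m$ hyperedges, $O(m)$ layers of order 3 simulate the line graph test directly. The lower bound does not cover networks that are given identifiers.

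A gap remains when $k$ is unbounded, $k=n^{o(1)}$ and hyperedge sizes are unrestricted. There the two exponents differ by the factor $\log\kappa=O(\log\log n)$, and we do not know whether it can be removed.

## 6 Conclusions

Matching 1-WL on the line graph is an expensive requirement for hypergraph networks without identifiers. It is impossible at order 2, and it takes depth exponential in the number of vertices at every fixed higher order. Polynomial depth becomes possible precisely at order $\Omega(n/\log n)$.

## References

[1] B. Srinivasan, D. Zheng and G. Karypis. Learning over families of sets - hypergraph representation learning for higher order tasks. SDM, 2021. arXiv:2101.07773.

[2] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.

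[4] F. Yang. On the expressive power of implicit line-graph higher-order Weisfeiler-Leman. arXiv:2609.16412.

[5] Z. Luo, J. Mao, J. B. Tenenbaum and L. P. Kaelbling. On the expressiveness and generalization of hypergraph neural networks. arXiv:2303.05490.

[6] F. Jiang et al. The WidthWall: a strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690.

[7] C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler-Leman refinement steps. arXiv:1608.08704.

[8] A. Razborov. A new kind of tradeoffs in propositional proof complexity. Journal of the ACM, 2016.

[9] M. Grohe, M. Lichter and D. Neuen. The iteration number of the Weisfeiler-Leman algorithm. arXiv:2301.13317.

[10] S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström and S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler-Leman. arXiv:2411.14267.

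[11] Lower bounds for the Weisfeiler-Leman algorithm via implicit parity systems. arXiv:2612.37711.

[12] M. Lichter, I. Ponomarenko and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS, 2019.

[13] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. Journal of Graph Theory, 2010.

[14] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[15] L. Hella. Logical hierarchies in PTIME. Information and Computation, 1996.

[16] M. Grohe. The logic of graph neural networks. LICS, 2021.

[17] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

## 7 APPENDIX

### 7.1 Examples

On the vertex set $[6]$, let

$$E=\{123,\ 145,\ 246,\ 356\},\qquad E'=\{123,\ 124,\ 356,\ 456\}.$$

The line graphs are $K_4$ and the 4-cycle, which 1-WL separates in one round. In both hypergraphs, every vertex lies in two hyperedges and every hyperedge has three vertices.

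### 7.2 Proofs of Properties, Lemmas and Theorems

**Proof of Property 3.1.** By induction on $t$, the state of a tuple after $t$ layers is determined by its rank-$t$ type, and with injective functions it determines that type [14, 16]. The number of $k$-tuples of each rank-$t$ type is determined by the sentences of rank $t+k$. Conversely, every rank-$t$ type determines which sentences of rank at most $t$ hold. ∎

**Proof of Property 3.2.** Take the pair in Section 7.1. The two hypergraphs have the same numbers of vertices and hyperedges, and the same constant degrees and hyperedge sizes. By induction on the layers, the state of a pair is therefore a function of its initial state, and this function is the same in both hypergraphs. The initial states have equal multiplicities, so the outputs agree. ∎

**Proof of Lemma 3.1.** Let each column be the sum of eight independent uniformly random unit vectors. Fix $s\le M$ columns and reveal their $8s$ draws in order. Each draw repeats an earlier one with conditional probability at most $8M/W$. If there are fewer than $3s$ repeats, at least $2s$ rows are drawn exactly once, and the sum of the columns has weight at least $2s$. The total failure probability is at most

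$$\sum_{s\ge1}W^s\,2^{8s}(8M/W)^{3s}=\sum_{s\ge1}(8M)^{-s}<1.\qquad∎$$

**Proof of Lemma 3.2.** Put each element of $[\nu]$ in each $S_w$ independently with probability $1/K$. Recall that $N\le\exp(\mu/100)$. By the Chernoff bound, (1) fails with probability at most $N\exp(-\mu/3)$.

If $|y|=s$, the coordinates of $Sy$ are independent, and each equals 1 with probability

$$\tfrac12\big(1-(1-2/K)^s\big)\ge\tfrac12\big(1-\exp(-2s/K)\big)\ge0.4\min\{s/K,1\}.$$

So (2) fails with probability at most $\sum_{s\ge1}N^s\exp(-0.4s\mu)$. By Hoeffding's inequality, (3) fails with probability at most $(N+1)^{2K}\exp(-0.18\nu)\le\exp(-0.14\nu)$.

An element lies in $S_w$ and in none of nine given other sets with probability at least $1/(2K)$. So (4) fails with probability at most $N^{10}\exp(-\mu/2)$. All four bounds tend to 0 as $\mu\to\infty$. ∎

**Proof of Lemma 3.3.** We compare homomorphism counts through linear systems, as Roberson does for parity gadgets [17]. Let $G_b$ be the complement of $L_{H_b}$. The hyperedges given by $(\alpha,a)$ and $(\alpha',a')$ are adjacent in $G_b$ exactly when $a_v+a'_v=1$ for all $v\in U_\alpha\cap U_{\alpha'}$.

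A homomorphism from a tree $F$ to $G_b$ thus consists of a labelling of the tree vertices by indices $\alpha$, together with one assignment per tree vertex. For a fixed labelling, the assignments must solve a linear system over $\mathbb F_2$ whose coefficient matrix does not depend on $b$.

For $b=0$ this system is always solvable. Use all-zero assignments on one side of the bipartition of $F$ and all-one assignments on the other, which is allowed because each $Sg_\alpha$ has even weight. So each labelling contributes a positive number for $b=0$, and either the same number or zero for $b=1$.

It remains to find one labelled tree that contributes zero for $b=1$. Label the root $*$ and give it one child labelled $\tau$. Give each tree vertex labelled by a node $w$ one child for each input of $w$, labelled by that input.

Suppose the system has a solution. If a tree vertex is labelled $w$, then $S_w$ lies in both its scope and its parent's scope. Since $|S_w|$ is even, the two assignments have the same parity on $S_w$. By induction on the level of $w$, the equation $\langle Sg_w,a\rangle=0$ makes this parity even. The root's assignment is therefore even on $S_\tau$, contradicting its equation for $b=1$.

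For this tree, $\hom(F,G_1)<\hom(F,G_0)$. Hence 1-WL separates $G_0$ and $G_1$, and so also their complements. ∎

**Proof of Lemma 3.4.** Call a subset of $X$ *narrow* if it has at most $\nu/10$ elements in $[\nu]$. Give the vertices $(v,0),(v,1)$ the scope $\{v\}$, and give each hyperedge the scope of its index. A union of at most $k$ scopes is narrow, since $18k\mu=0.09\nu$.

An *equation* is a pair $(u,\beta)\in\mathbb F_2^X\times\mathbb F_2$, and its support is that of $u$. Let $\mathcal D_0$ consist of the pairs $(Sg_\alpha,\beta_\alpha)$. Let $\mathcal D_{t+1}$ consist of all sums of members of $\mathcal D_t$ whose supports lie in a common narrow set. All these equations have narrow support, so $\mathcal D_t\subseteq\mathcal D_{t+1}$.

*Part 1: $(0,1)\notin\mathcal D_q$.* The vectors $g_w$ form a triangular basis of $\mathbb F_2^N$. For a pair $(y,\beta)\in\mathbb F_2^N\times\mathbb F_2$, define $x$ by

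$$y+\beta g_*=\sum_wx_wg_w.$$

Then $x$ depends linearly on $(y,\beta)$. Writing $x_s,y_s\in\mathbb F_2^W$ for the parts at level $s$, we have

$$y_s=x_s+Px_{s+1}\qquad(0\le s<\Lambda).\tag{7.1}$$

Call $(y,\beta)$ *$t$-light* if $|y|\le K$ and $|x_s|\le K$ for all levels $s\ge th$. We claim that every member of $\mathcal D_t$ equals $(Sy,\beta)$ for some $t$-light pair. This holds for $t=0$, where $|y|\le9$ and $|x|\le1$.

Consider a member of $\mathcal D_{t+1}$. By discarding subfamilies that sum to zero, we may assume its summands are linearly independent, so there are at most $|X|+1\le n$ of them. Add up their $t$-light pairs one at a time. If a partial sum has $|y|\le K$, the next has $|y|\le2K$. Its image $Sy$ is narrow, so Lemma 3.2(3) gives $|y|\le K$ again.

The total therefore has $|y|\le K$, and $|x_s|\le nK=M$ for $s\ge th$. For $th\le s<\Lambda$, Lemma 3.1 and (7.1) give

$$2|x_{s+1}|\le|Px_{s+1}|\le|x_s|+K.$$

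Thus $|x_{th+i}|-K\le2^{-i}(M-K)$, which is less than 1 for $i\ge h$. The total is $(t+1)$-light, proving the claim.

Now suppose $(0,1)\in\mathcal D_q$. Its $q$-light pair has $y=0$ by Lemma 3.2(2). Then $|x_\Lambda|=1$ and $x_s=Px_{s+1}$. Since $\Lambda-h\ge qh$, all of $x_{\Lambda-h},\dots,x_\Lambda$ have weight at most $K$. But Lemma 3.1 then gives $|x_{\Lambda-h}|\ge2^h>K$, a contradiction.

*Part 2: extending assignments.* Call $\gamma\in\mathbb F_2^U$ *$t$-safe* if $\langle u,\gamma\rangle=\beta$ for every $(u,\beta)\in\mathcal D_t$ supported in $U$. If $\gamma$ is $(t+1)$-safe and $U'\supseteq U$ is narrow, then $\gamma$ has a $t$-safe extension to $U'$. Otherwise, by linear algebra, some sum of members of $\mathcal D_t$ supported in $U'$ would be supported in $U$ and violated by $\gamma$. Such a sum lies in $\mathcal D_{t+1}$, which is impossible.

*Part 3: the strategy.* Translation by $\gamma$ sends the vertex $(v,i)$ to $(v,i+\gamma_v)$, and acts on hyperedges accordingly. If $\gamma$ is $0$-safe and defined on $U_\alpha$, translation maps the hyperedges of index $\alpha$ in $H_0$ bijectively to those in $H_1$.

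With $t$ rounds left, Duplicator maintains a $t$-safe $\gamma$ on the union of the scopes of the pebbled elements, such that each pebbled element of $H_0$ is paired with its translate. Translation preserves equality and incidence, so this is a partial isomorphism. By Part 1, the empty assignment is $q$-safe.

When Spoiler picks up a pair, Duplicator restricts $\gamma$ to the at most $k-1$ remaining scopes. She divides the universe into blocks: the vertex pairs $\{v\}\times\mathbb F_2$, and the sets of hyperedges with a common index. For each block, Part 2 gives a $(t-1)$-safe extension that also covers the block's scope, and she maps the block by the corresponding translation. Together these maps form a bijection, and every placement by Spoiler preserves the invariant. ∎

**Proof of Theorem 3.1.** Combine Lemmas 3.3 and 3.4 with (3.1) and Property 3.1. ∎

For the upper bound, say that a function on $E^s$, with $s\le2j$, has *rank at most $t$* if its value at $\bar e$ is determined by the rank-$t$ type of $(\bar a,\bar e)$. Since $H$ is finite, each type is defined within $H$ by one formula. We use three facts.

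- Pointwise products, and permuting or adding arguments, do not increase the maximum rank.
- Summing over one argument increases the rank by at most 1, since one counting quantifier gives the number of extensions of each type.
- A function of the sizes of the Venn cells of $(\bar a,\bar e)$ has rank at most 1, since a spare variable can count the vertices in each cell.

The third fact covers adjacency in $L_H$ and the numbers $|e\cap C|$. For $s\le j$, it also covers the indicator of

$$z^{\delta(e_1)}\cdots z^{\delta(e_s)}=z^{\delta(e'_1)}\cdots z^{\delta(e'_s)},\tag{7.2}$$

because the cell sizes determine which case in the definition of $\delta$ applies, and which cells are nonempty.

**Proof of Lemma 3.5.** Choose formulas of rank at most $t$, with parameters $\bar a$, that define the classes of $\mathcal P_t$. Consider the sentence stating that there exist $\ell$ hyperedges for which these formulas partition the hyperedges, with the same class sizes and the same line graph neighbor counts as in $H$. It lies in $C^k$, because $\ell+3\le k$, and it has rank at most $t+\ell+2$. It therefore holds in $H'$.

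So $L_H$ and $L_{H'}$ have equitable partitions with identical parameters. By induction on the rounds, 1-WL gives corresponding classes one common color, and the histograms agree. ∎

**Proof of Lemma 3.6.** For $t\ge1$, the number of neighbors of $e$ in a given class of $\mathcal P_t$ has rank at most $t+1$. Hence, if $\mathcal P_t$ is not equitable, $\mathcal P_{t+1}$ is strictly finer.

For each $i\in[T]$, choose a class of $\mathcal P_{2ji}$ that splits in $\mathcal P_{2ji+1}$. Choose a nonzero function $f_i:E\to\mathbb R$ that is supported on this class, is constant on each of its parts, and has sum zero. Then $f_i$ has rank at most $2ji+1$, and it is orthogonal to every function of rank at most $2ji$.

Let $E_i$ be the class of $\mathcal P_1$ containing the support of $f_i$, and put

$$p_i=\sum_ef_i(e)\,z^{\delta(e)}.$$

The numbers $|e\cap C|$ are constant on $E_i$. So $\delta$ is injective on $E_i$, and $p_i\neq0$.

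Give polynomials the inner product in which monomials are orthonormal. Let $1\le s\le j$, and let $u_2,\dots,u_s,w_1,\dots,w_s$ be indices smaller than $i$. Then

$$\langle p_i\,p_{u_2}\cdots p_{u_s},\ p_{w_1}\cdots p_{w_s}\rangle=\sum_{e_1}f_i(e_1)\,G(e_1),\tag{7.3}$$

where

$$G(e_1)=\sum_{e_2,\dots,e_s,\,e'_1,\dots,e'_s}\mathbf 1[(7.2)\text{ holds}]\ \prod_{r=2}^sf_{u_r}(e_r)\prod_{r=1}^sf_{w_r}(e'_r).$$

The summand has rank at most $2j(i-1)+1$, and at most $2j-1$ arguments are summed. So $G$ has rank at most $2ji$, and (7.3) vanishes.

We now show by induction on $s\le j$ that the products over $s$-element index sets are independent. For $s=0$ the only product is 1. Suppose a nontrivial combination of $s$-fold products vanishes, and let $i$ be the largest index in a term with nonzero coefficient. Write the relation as $p_iA+B=0$, where $A$ and $B$ involve only smaller indices. By (7.3), $p_iA$ is orthogonal to $B$, so $p_iA=0$. Since $p_i\ne0$ and the polynomial ring has no zero divisors, $A=0$. But $A$ is a nontrivial combination of $(s-1)$-fold products, contradicting the induction hypothesis. ∎

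**Proof of Theorem 3.2.** In each case we choose anchors and $j\ge k/4$, and show that any $T\ge1$ satisfying the hypothesis of Lemma 3.6 obeys

$$T\le2jR^{n/j}.\tag{7.4}$$

Then some $\mathcal P_t$ with $1\le t\le2j(2jR^{n/j}+1)$ is equitable. Since $k\ge2j+\ell+1$, we have $t+\ell+2\le k^2R^{4n/k}$, and Lemma 3.5 completes the proof. We repeatedly use that $\binom Tj\le B$ with $B\ge1$ implies $T\le jB^{1/j}$.

*Part (a).* Take no anchors and $j=\lfloor(k-1)/2\rfloor$. A product of $j$ of the $p_i$ has degree at most $j$ in each variable. Lemma 3.6 gives $\binom Tj\le(j+1)^n\le k^n$, which implies (7.4).

*Part (b).* Make the same choice. Since $|\delta(e)|\le|e|\le n/k$, the products have total degree at most $n$. Hence $\binom Tj\le\binom{2n}n\le4^n$, which implies (7.4).

*Part (c): choosing anchors.* Take $j=\lfloor(k-1)/3\rfloor$. Here $k\ge16$, so $j\ge k/4\ge\max\{\log^4n,\sqrt k\}$. Put $\lambda=\log n/\log j\le2\log n/\log k$. For a set of anchors, define

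$$\Phi=\sum_{\text{atoms }C}\Big(\frac{\log(|C|!)}{\log n}-\sqrt{|C|}\Big)\in[-n,n].$$

For a hyperedge $e$, write $x_C=|\delta(e)\cap C|\le|C|/2$. Adding $e$ as an anchor lowers $\Phi$ by

$$\sum_C\Big(\frac{\log\binom{|C|}{x_C}}{\log n}+\sqrt{x_C}+\sqrt{|C|-x_C}-\sqrt{|C|}\Big)\ \ge\sum_{C:\,x_C>0}\Big(\frac{x_C\log(|C|/x_C)}{\log n}+\frac{\sqrt{x_C}}2\Big).$$

Keep adding anchors while some hyperedge lowers $\Phi$ by more than $2n/j$. This stops with $\ell\le j$, so $\ell+2j+1\le k$. Afterwards every hyperedge satisfies

$$\sum_C\sqrt{x_C}\le\frac{4n}j,\qquad\sum_{C:\,x_C>0}x_C\log\frac{|C|}{x_C}\le\frac{2n\log n}j.\tag{7.5}$$

Call an atom *dense* for $e$ if $x_C\ge|C|/\sqrt j$, and *sparse* otherwise. The logarithm on the left of the second inequality is always at least 1, and it is at least $\frac12\log j$ on sparse atoms. Therefore

$$\sum_{C\text{ sparse}}x_C\le\frac{4\lambda n}j,\qquad\sum_{C\text{ dense}}|C|\le\frac{2n\log n}{\sqrt j}\le\frac{2n}{\log n}.\tag{7.6}$$

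*Part (c): choosing weights.* Take the polynomials of Lemma 3.6. The numbers $x_C$ are constant on each $E_i$, so each index $i$ has its own numbers $x_C$ and its own dense atoms. Draw independent exponential variables $\xi_C$ of mean 1, one per atom. Call $i$ *good* if

$$\xi_C\ge\sqrt{x_C}\ \text{ for all atoms dense for }i,\qquad\text{and}\qquad\sum_C|C|\ln(1+\xi_C)\le6n.$$

By (7.5), the first condition has probability at least $\exp(-4n/j)$. Conditioned on it, $\xi_C$ has mean $1+\sqrt{x_C}$ on dense atoms and mean 1 on the others. By Jensen's inequality and (7.6), the sum in the second condition then has expectation at most

$$n\ln2+\frac{2n}{\log n}\ln(2+\sqrt n)\le3n.$$

By Markov's inequality, each index is good with probability at least $\frac12\exp(-4n/j)$. Fix an outcome with $T'\ge\frac12T\exp(-4n/j)$ good indices. Since $T'>0$, the second condition holds for this outcome.

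*Part (c): counting monomials.* For $v\in C$, give the variable $z_v$ weight $\omega_v=1/(\lambda+\xi_C)$, and extend weights additively to monomials. If $i$ is good, every monomial of $p_i$ has weight at most

$$\sum_{C\text{ dense}}\sqrt{x_C}+\frac1\lambda\sum_{C\text{ sparse}}x_C\le\frac{8n}j.$$

So products of $j$ polynomials with good indices involve only monomials of weight at most $8n$. Summing $\exp(8n-\text{weight})$ over all monomials bounds the number of these by

$$\exp(8n)\prod_v\frac1{1-\exp(-\omega_v)}\le\exp(8n)\prod_C(1+\lambda+\xi_C)^{|C|}\le\big(\exp(14)(1+\lambda)\big)^n.$$

Here we used $1/(1-\exp(-\omega))\le1+1/\omega$ and $1+\lambda+\xi\le(1+\lambda)(1+\xi)$.

By Lemma 3.6, $\binom{T'}j$ is at most this number. Hence $T'\le j\,(\exp(14)(1+\lambda))^{n/j}$, and $T\le2j\,(\exp(18)(1+\lambda))^{n/j}$. This implies (7.4). ∎

**Proof of Corollary 3.1.** The lower bound is Theorem 3.1. In the stated range, $\kappa\ge2$ and $k^2\le2^{2n/k}$. If $k\ge4\log^4n$, then $\kappa=2\log n/\log k$, and we apply Theorem 3.2(c). Otherwise $\log k=O(\log\kappa)$, and we apply Theorem 3.2(a). Property 3.1 turns either bound on rank into a bound on depth.

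Suppose $k\ge\varepsilon n/\log n$ for all large $n$. Apply Theorem 3.2(c) with $\min\{k,n\}$ variables. Then $R=O(1)$ and the exponent is $O(\log n)$, so the depth is polynomial.

Conversely, suppose $D_k(n)\le n^A$. Then either $k>cn/\log n$, or Theorem 3.1 gives $cn/k\le A\log n$. In both cases $k=\Omega(n/\log n)$. ∎
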